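# The Cost of a Fixed Hessian Sample in Hessian-Free Methods for Ridge Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A subsampled Newton-CG method holds its Hessian sample fixed from one gradient evaluation to the next. This paper studies how much that restriction costs. The setting is ridge regression with $N$ data points of norm at most one and regularization parameter $1/\kappa$, where the data are accessed only through exact gradients and products with uniformly subsampled Hessians. The first part of the paper describes two Newton-CG methods. The second part shows that one of them is optimal, up to logarithmic factors, among methods that stay in the span of the gradients and products they have computed: for $\kappa\le N^3$, the optimal work is $N+N^{2/3}\kappa^{4/9}$ accessed data points. This is nearly linear in $N$ only up to $\kappa\approx N^{3/4}$. The third part removes the span condition. Our other method, which probes a small sample with random vectors, has nearly linear work up to $\kappa\approx N^{5/6}$, and we prove that no method with one Hessian sample per gradient, randomized or not, improves on the exponent $5/6$. The lower bounds permit adaptive sample sizes and unlimited memory. They give a polynomial separation from variance-reduced methods, which resample at every product and reach $\kappa\approx N$.

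## 1 Introduction

Sampled curvature can be used in two ways between evaluations of the full gradient. A subsampled Newton-CG method [9, 10, 17] selects one sample and multiplies its Hessian by many vectors, because the conjugate gradient (CG) iteration needs a fixed matrix. A variance-reduced method [1, 2, 15] selects a new sample for every inner step. On a quadratic objective such a step is also a product with a sampled Hessian, so the two families use the same operations and differ in how often they resample.

Byrd, Chin, Nocedal and Wu [10] make the Hessian sample a constant fraction $R$ of the gradient sample. They recommend choosing $R$ so that all the products in one iteration cost no more than a gradient. The size of the sample and the length of the CG iteration then compete for one budget. We ask whether this competition can be avoided. For example, a method might alternate long CG runs on small samples with short runs on large ones, and remember everything it computes. What is the least work that any such strategy can achieve?

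We study this question for ridge regression with $N$ data points and condition parameter $\kappa$. Let $K$ be the number of gradients and $W$ the number of data points accessed in Hessian-vector products. In the first part of the paper we construct a Newton-CG method with $K^2W\approx\kappa^{4/3}$ over the range $1\lesssim K\lesssim\kappa^{1/3}$. We also give a randomized variant with logarithmic $K$ and $W\approx\kappa^{6/5}$.

The second part shows that the first tradeoff is optimal for methods that build their vectors from earlier gradients and products. The hard problem is a chain in which long stretches of common data points alternate with rare ones, so that a large sample and a long inner iteration are needed at the same time. Up to logarithms, the largest $\kappa$ that these methods can handle in a few passes over the data is $N^{3/4}$. It is reached with the ratio $R\approx N^{-1/4}$.

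The third part deals with arbitrary randomized methods and shows that the exponent $6/5$ is also optimal. A chain no longer suffices, since random probes can learn it in advance. We replace each stretch of the chain by a random unitary matrix with feedback, and we follow the conditional mean of a near-optimal point as the method gathers information.

## 2 Preliminaries

We consider the objective

$$
J(w)=\frac1{2N}\sum_{i=1}^N(x_i^Tw-y_i)^2+\frac\lambda2\|w\|^2,\qquad \|x_i\|\le1,\qquad \kappa\overset{\rm def}=1/\lambda\ge2, \tag{2.1}
$$

where $w\in\mathbb R^m$, and we denote its minimizer by $w_*$. Its Hessian is $G+\lambda I$, with $G=\frac1N\sum_i x_ix_i^T$. A *sample* $\mathcal H$ of size $n$ consists of $n$ independent uniform indices, and

$$
\nabla^2J_{\mathcal H}=G_{\mathcal H}+\lambda I,\qquad G_{\mathcal H}=\frac1n\sum_{i\in\mathcal H}x_ix_i^T .
$$

Both $G$ and $G_{\mathcal H}$ have trace at most one. The methods of interest have the following form.

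> **Algorithm 2.1: Fixed-Sample Framework**
>
> Repeat the following outer iteration, and then output a point.
>
> 1. Evaluate $J$ and $\nabla J$ at one point, at cost $N$.
> 2. Keep the current sample, or draw a new sample $\mathcal H$ of any size.
> 3. Compute any number of products $\nabla^2J_{\mathcal H}\,v$, at cost $|\mathcal H|$ each.

The method knows $N$, $m$ and $\lambda$, and it learns about the data only through steps 1 and 3. Every decision may be random and may depend on all earlier replies. Other computations are exact and free. We write $K$ for a bound on the number of outer iterations and $W$ for a bound on the total cost of step 3, both holding in every run. The *work* is the total cost of steps 1 and 3. As in [10], it counts accessed data points.

A *span method* is one in which every submitted point or vector, and the output, is a linear combination of the gradients and products returned earlier. Newton-CG started at zero is a span method. It remains one if we add damping, trust regions, momentum, or quasi-Newton preconditioners initialized with a multiple of the identity. Each trial point of a line search counts as an outer iteration.

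A point $w$ is an *$\epsilon$-solution* if

$$
J(w)-J(w_*)\le\epsilon\,[J(0)-J(w_*)] .
$$

Given $N$, $\kappa$ and $\epsilon\in(0,1)$, a method is *$\epsilon$-accurate* if it returns an $\epsilon$-solution with probability at least $1-\epsilon$ on every problem (2.1), for every $m$. The notation $\tilde O$ hides powers of $\log(\kappa/\epsilon)$.

We need the following standard estimate of the quality of a sample.

**Lemma 2.1** *Let $s\ge1$, $\mu=1/s$ and $n(s)=\lceil10s\log(32s/\epsilon)\rceil$. With probability at least $1-\epsilon/2$, a sample of size $n(s)$ satisfies*

$$
\tfrac12(G+\mu I)\preceq G_{\mathcal H}+\mu I\preceq\tfrac32(G+\mu I). \tag{2.2}
$$

**Proof.** We use [21, Theorem 7.7.1]. It states that if $X_i$ are independent, centered, symmetric matrices with $\lambda_{\max}(X_i)\le b$ and $\sum\mathbb E X_i^2\preceq V$, then for $t\ge\|V\|^{1/2}+b/3$,

$$
\mathbb P\Big[\lambda_{\max}\Big(\sum X_i\Big)\ge t\Big]\le\frac{4\operatorname{tr}V}{\|V\|}\exp\Big(\frac{-t^2/2}{\|V\|+bt/3}\Big).
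$$

Let $n=n(s)$, and for each sampled point set $Z_i=(G+\mu I)^{-1/2}x_ix_i^T(G+\mu I)^{-1/2}$. Then $0\preceq Z_i\preceq sI$, and the mean $\bar Z$ satisfies $\bar Z\preceq I$ and $\operatorname{tr}\bar Z\le s$. Take $X_i=\pm(Z_i-\bar Z)/n$, $b=s/n$ and $t=1/2$. For $V$, raise the largest eigenvalue of $\bar Z$ to one and multiply by $s/n$. The two failure probabilities add up to at most $8(s+1)e^{-3n/(28s)}\le\epsilon/2$. $\square$

## 3 Two Newton-CG Methods

By Lemma 2.1, a sample of size about $s$ describes the Hessian down to curvature $1/s$. We therefore compute search directions from the matrix $A=G_{\mathcal H}+\mu I$. We begin by counting the CG iterations that this requires.

### 3.1 The Inner Iteration

Apply the CG method with preconditioner $P$ to the system $Ad=-g$, starting from $d_0=0$. Denote the search directions by $p_i$ and the residuals by $r_i=Ad_i+g$. Given $\eta\in(0,1)$, we stop at the first $j$ for which

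$$
r_j^TP^{-1}r_j\le-\eta^2g^Td_j. \tag{3.1}
$$

The next result bounds $j$ in terms of the part of $A-P$ that the iteration encounters.

**Lemma 3.1** *Suppose that $0\prec P\preceq A\preceq(1+s)P$. Then*

$$
\|d_j+A^{-1}g\|_A\le\eta\|A^{-1}g\|_A. \tag{3.2}
$$

*Moreover, if $D\succeq0$ satisfies $Dp_i=(A-P)p_i$ for all $i<j$, then*

$$
j\le Q+\big[4Q^2\operatorname{tr}(P^{-1}D)\big]^{1/3},\qquad Q=1+\log_2\frac{s+2}{\eta^2}. \tag{3.3}
$$

**Proof.** After a change of variables we may assume that $P=I$. Let $E_i=r_i^TA^{-1}r_i$, and let $\alpha_i=\|r_i\|^2/p_i^TAp_i$ be the CG steplength. The standard CG identities give $E_i-E_{i+1}=\alpha_i\|r_i\|^2$ and $-g^Td_i=E_0-E_i$. Since $E_i\le\|r_i\|^2\le(1+s)E_i$, the test (3.1) implies (3.2). Its failure for $i<j$ implies that $E_i>\eta^2E_0/(s+2)$.

The residuals are orthogonal, and those with $i<j$ lie in the span of $p_0,\dots,p_{j-1}$. Set $\theta_i=r_i^TDr_i/\|r_i\|^2$. Conjugacy gives $p_i^TAp_i\le r_i^TAr_i$, and hence

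$$
1/\alpha_i\le1+\theta_i,\qquad \sum_{i<j}\theta_i\le\operatorname{tr}D .
$$

Next, for $b<j$, let $\sigma_b=\sum_{i\le b}\|r_i\|^{-2}$. The average of $d_0,\dots,d_b$ with weights $\|r_i\|^{-2}/\sigma_b$ has a residual of squared norm $1/\sigma_b$. This average lies in the Krylov space over which $d_b$ minimizes the $A$-norm of the error. Therefore $E_b\le1/\sigma_b$.

Group the indices $i<j$ according to the dyadic interval that contains $E_i/E_0$. There are at most $Q$ groups. For a group $\{a,\dots,b\}$ with $t$ elements, Hölder's inequality yields

$$
t^3\le\Big(\sum_{i=a}^b\alpha_i\|r_i\|^2\Big)\Big(\sum_{i=a}^b\|r_i\|^{-2}\Big)\Big(\sum_{i=a}^b\frac1{\alpha_i}\Big)
\le\frac{E_a}{E_b}\Big(t+\sum_{i=a}^b\theta_i\Big)\le2t+2\sum_{i=a}^b\theta_i .
$$

Thus either $t=1$ or $t^3\le4\sum_{i=a}^b\theta_i$. Summing over the groups and using the concavity of the cube root, we obtain (3.3). $\square$

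### 3.2 A Span Method

With $P=\mu I$ and $D=G_{\mathcal H}$, the lemma gives about $s^{1/3}$ iterations for each system. We can do better over a sequence of systems by adding to $P$ the curvature found in each solve, since the trace is then paid for only once. The outer iteration uses momentum, with the parameters

$$
\chi=2\sqrt{\kappa/s},\qquad\rho=\frac{\chi-1}{\chi+1},\qquad\zeta=\sqrt\rho,\qquad\eta=\frac{\zeta(1-\zeta)^2}{8}. \tag{3.4}
$$

> **Algorithm 3.1: Newton-CG Method with an Accumulated Preconditioner**
>
> Initialize: Choose $s\in[1,\kappa]$ and one sample $\mathcal H$ of size $n(s)$. Set $\mu=1/s$, $A=G_{\mathcal H}+\mu I$, $P=\mu I$ and $w_{-1}=w_0=0$.
>
> For $k=0,\dots,K-1$:
>
> 1. Apply CG with preconditioner $P$ to $Ad=-\nabla J(w_k)$ until (3.1) holds.
> 2. Set $w_{k+1}=w_k+\tfrac12(1+\rho)^2d+\rho^2(w_k-w_{k-1})$.
> 3. For each search direction $p$ of step 1 in turn, let $z=Ap-Pp$. If $z\ne0$, set $P\leftarrow P+zz^T/p^Tz$.

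Step 3 is the symmetric rank-one update and needs no new products. The range of $P-\mu I$ lies in the span of earlier directions and products, so this is a span method.

**Theorem 3.2** *With $K=O(\sqrt{\kappa/s}\,\log(\kappa/\epsilon))$, Algorithm 3.1 is $\epsilon$-accurate and computes $\tilde O(\sqrt{\kappa/s}+\kappa^{1/3})$ products in total. In particular, $W=\tilde O(s\kappa^{1/3})$ when $\kappa^{1/3}\le s\le\kappa$.*

**Proof.** We first count the products. If $A-P\succeq0$, the Cauchy-Schwarz inequality shows that an update in step 3 is well defined and preserves this property. The update also makes $(A-P)p=0$. Since $A-P$ only decreases, earlier null vectors are retained.

Let $P_k$ be the preconditioner used at iteration $k$. Then $\mu I\preceq P_k\preceq A\preceq(1+s)\mu I$, and Lemma 3.1 applies with $D=P_{k+1}-P_k$. Furthermore,

$$
\sum_k\operatorname{tr}\big(P_k^{-1}(P_{k+1}-P_k)\big)\le s\operatorname{tr}(A-\mu I)\le s .
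$$

By (3.3) and concavity, the number of products is at most $KQ+(4K^2Q^2s)^{1/3}$. This is the stated bound, because $Q=O(\log\kappa)$.

To establish accuracy, suppose that (2.2) holds. The eigenvalues of $A^{-1}\nabla^2J$ then lie in $[2/\chi^2,2]$. Consequently

$$
X=\frac1{2\rho}\Big[(1+\rho^2)I-\tfrac12(1+\rho)^2A^{-1}\nabla^2J\Big]
$$

is self-adjoint in the $A$ inner product and has its spectrum in $[-1,1]$. By (3.2), the errors $e_k=w_k-w_*$ satisfy

$$
e_{k+1}=2\rho Xe_k-\rho^2e_{k-1}+\xi_k,\qquad\|\xi_k\|_A\le4\eta\|e_k\|_A .
$$

Let $\mathsf U_k$ be the Chebyshev polynomials of the second kind, with $\mathsf U_{-1}=0$. Solving the recurrence gives

$$
e_k=\rho^k[\mathsf U_k(X)-\rho\mathsf U_{k-1}(X)]e_0+\sum_{i<k}\rho^{k-1-i}\mathsf U_{k-1-i}(X)\xi_i .
$$

Since $|\mathsf U_k|\le k+1$ on $[-1,1]$, it follows that

$$
\zeta^{-k}\|e_k\|_A\le\frac{2\|e_0\|_A}{1-\zeta}+\frac{4\eta}{\zeta(1-\zeta)^2}\max_{i<k}\zeta^{-i}\|e_i\|_A .
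$$

The last coefficient equals $1/2$, so by induction $\|e_k\|_A\le4\zeta^k\|e_0\|_A/(1-\zeta)$. Using $1-\zeta\ge1/(\chi+1)$, we conclude that

$$
J(w_k)-J(w_*)\le16\chi^2(\chi+1)^2e^{-2k/(\chi+1)}\,[J(0)-J(w_*)] ,
$$

which gives the stated value of $K$. $\square$

### 3.3 A Method with Random Probes

Outside the class of span methods, we can learn a preconditioner before solving any system. Let $\mathcal H'$ be a sample of size $n'$, and let $\Omega$ be an $m\times n'$ Gaussian matrix. Because $G_{\mathcal H'}$ has rank at most $n'$, the Nyström formula

$$
G_{\mathcal H'}=(G_{\mathcal H'}\Omega)(\Omega^TG_{\mathcal H'}\Omega)^{+}(G_{\mathcal H'}\Omega)^T \tag{3.5}
$$

holds almost surely. Thus $G_{\mathcal H'}$ can be recovered in one outer iteration, with products of total cost $(n')^2$.

**Theorem 3.3** *There is an $\epsilon$-accurate method of the form of Algorithm 2.1 with $K=O(\log(\kappa/\epsilon))$ and $W=\tilde O(\kappa^{6/5})$.*

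**Proof.** Let $s'=\kappa^{3/5}$. Recover $G_{\mathcal H'}$ by (3.5) for a sample of size $n(s')$, and set $P=G_{\mathcal H'}+I/s'$. Then run Algorithm 3.1 with $s=\kappa$, keeping this $P$ fixed. In place of the test (3.1), perform $\lceil\frac32\kappa^{1/5}\log(2/\eta)\rceil$ CG iterations for each system.

With probability at least $1-\epsilon$, both samples satisfy (2.2) with their respective values of $\mu$. In that case $A\preceq3P$ and $P\preceq3\kappa^{2/5}A$. The preconditioned system has condition number at most $9\kappa^{2/5}$, so the classical CG bound gives (3.2). The accuracy argument of Theorem 3.2 now applies unchanged. The cost of the products is $n(s')^2+O(Kn(\kappa)\kappa^{1/5})=\tilde O(\kappa^{6/5})$. $\square$

## 4 Complexity of Span Methods

We now show that no schedule of sample sizes allows a span method to improve on Algorithm 3.1, apart from logarithmic factors. Let $K\ge1$ be an integer with $(20K)^3\le\kappa\le N^3$, and define

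$$
T=4K,\qquad\ell=\lfloor\kappa^{1/3}/(5T)\rfloor,\qquad m=T\ell .
$$

Then $\kappa^{1/3}/10\le m\le\kappa^{1/3}/5$. We arrange the variables in a chain whose edge $j$ joins positions $j$ and $j+1$, for $j=0,\dots,m-1$. The edges $\ell,2\ell,\dots,(T-1)\ell$ are called *rare*.

Let $h_j=\ell^{-1/2}$ if $j\equiv0$ or $1\pmod\ell$, and let $h_j=1$ otherwise. Put $z_0=1$ and $z_j=h_jw^j$, where the superscript denotes a component. The objective is

$$
J(w)=\frac1{8m}\sum_{j=0}^{m-1}\frac{(z_{j+1}-z_j)^2}{\omega_j}+\frac\lambda2\|w\|^2, \tag{4.1}
$$

where $\omega_0=m$, $\omega_j=\ell$ on rare edges, and $\omega_j=1$ elsewhere. The scaling $h_j$ is what permits a rare edge to be represented by very few data points.

To write (4.1) in the form (2.1), assign $N_j=\lceil N\pi_j\rceil$ identical data points to edge $j$. Here $\pi_j=1/(2m\ell^2)$ for a rare edge and $\pi_j=1/(2m)$ otherwise. This uses at most $N/2+m\le N$ points, and the remaining points are zero. When scaled to reproduce (4.1), a point of edge $j$ has squared norm at most

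$$
\frac{h_j^2+h_{j+1}^2}{4m\omega_j\pi_j}\le1 .
$$

**Theorem 4.1** *Let $(20K)^3\le\kappa\le N^3$ and $\epsilon<1/6$. Suppose that a span method performs at most $K$ outer iterations on problem (4.1), and that*

$$
W\le10^{-8}\,\kappa^{1/3}\min\{N,\ \kappa/K^2\}. \tag{4.2}
$$

*Then it returns an $\epsilon$-solution with probability at most $1/4$.*

**Proof.** We have $J(0)=1/(8m^2)$. The point with all $z_j=1$ shows that $J(w_*)\le\frac32\lambda m\le1/(48m^2)$. If $w^m=0$, then the Cauchy-Schwarz inequality and $\sum\omega_j\le3m$ give $J(w)\ge1/(24m^2)$, and so $J(w)-J(w_*)\ge J(0)/6$. An $\epsilon$-solution must therefore have $w^m\ne0$.

Let $f$ be the largest index of a nonzero component in any reply so far, with $f=0$ initially. By the span condition and the form of (4.1), a reply increases $f$ by at most one. We then say that it *crosses* edge $f$. A product can cross an edge only if the sample contains one of its data points, and it cannot cross edge $0$.

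Each rare edge holds the same fraction $q$ of the data, where

$$
q\le\frac1{2m\ell^2}+\frac1N\le\frac{8000K^2}{\kappa}+\frac1N. \tag{4.3}
$$

Call a sample *small* if its size is at most $1/(256q)$. Let $X$ be the number of rare edges crossed by products on small samples.

If $X\ge K$, there are rare edges $j_1<\dots<j_K$ and integers $1\le\nu_1\le\dots\le\nu_K\le K$ such that the $\nu_i$-th sample drawn is small and contains a point of edge $j_i$. There are at most $2^{4K}4^K$ such pairs of lists. Conditionally on the past, a new small sample of size $n$ meets $t$ prescribed rare edges with probability at most $(nq)^t\le256^{-t}$. Hence

$$
\mathbb P[X\ge K]\le64^K\,256^{-K}\le1/4 .
$$

Consider an outer iteration with a small sample whose products cross $t$ rare edges. These products cross at most $(t+1)\ell-1$ edges in all, and the gradient crosses at most one more. The total number of products on samples that are not small is at most $256qW$. At termination, therefore,

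$$
f\le(K+X)\ell+256qW .
$$

By (4.2) and (4.3), the last term is at most $m/2$. If $X<K$, the first term is less than $m/2$, and the output has $w^m=0$. $\square$

Balancing the cost of the gradients against (4.2) determines the total work.

**Corollary 4.2** *Let $8000\le\kappa\le N^3$ and $\epsilon<1/6$. Every $\epsilon$-accurate span method has worst-case work $\Omega(N+N^{2/3}\kappa^{4/9})$. For a suitable $s$, Algorithm 3.1 has work $\tilde O(N+N^{2/3}\kappa^{4/9})$.*

**Proof.** For the upper bound, apply Theorem 3.2 with $s=\min\{\kappa,N^{2/3}\kappa^{1/9}\}$, which is at least $\kappa^{1/3}$.

For the lower bound, let $K=\lfloor\kappa^{4/9}N^{-1/3}/20\rfloor$. At least one gradient is needed, and this settles the case $K=0$. Otherwise $(20K)^3\le\kappa$. A run with more than $K$ outer iterations costs at least $N^{2/3}\kappa^{4/9}/20$. If there is no such run, Theorem 4.1 applies, and the claim follows from $\min\{N,\kappa/K^2\}\ge N^{2/3}\kappa^{1/9}$. $\square$

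## 5 Complexity of General Methods

Theorem 3.3 shows that the span condition cannot be removed from Theorem 4.1. For a general lower bound we need a problem that is expensive to learn in advance as well as slow to traverse. We first construct it, then measure the information in one query, and finally count the queries.

### 5.1 A Random Problem

Let $U$ be a Haar-distributed complex unitary matrix of order $r\ge k$. Write vectors in $\mathbb C^r$ as $(a,b)$ with $a\in\mathbb C^k$, and consider the equation

$$
(a',b)=U(a,b). \tag{5.1}
$$

Almost surely, $U$ has no eigenvector of the form $(0,b)$. Its lower right block then has spectral radius less than one, so every $a$ determines a unique solution $(a',b)$, and $\|a'\|=\|a\|$. One can think of a signal that enters through the first $k$ coordinates and circulates about $r/k$ times before leaving.

We connect $2T$ such *stages* in series. Given positive integers $T$ and $\ell$, let

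$$
k=\lfloor\kappa/(6400\,T^3\ell^3)\rfloor, \tag{5.2}
$$

and assume that $k\ge8$ and $\kappa\le N$. Stage $i$ has an independent Haar matrix $U_i$ of order $r_i$. For odd $i$ we take $r_i=k\ell$ and $\omega_i=1$. For even $i$ we take $r_i=k$ and $\omega_i=\ell$. The even stages play the role of the rare edges.

The variable $w$ lists the real and imaginary parts of $\sqrt\ell\,a_0,\dots,\sqrt\ell\,a_{2T}\in\mathbb C^k$ and of $b_i\in\mathbb C^{r_i-k}$. Define the residuals

$$
\rho_0=a_0-e_1,\qquad\rho_i=(a_i,b_i)-U_i(a_{i-1},b_i),
$$

where $e_1$ is the first coordinate vector. With $\omega_0=T\ell$ and $\gamma=1/(64Tk\ell)$, the objective is

$$
J(w)=\gamma\sum_{i=0}^{2T}\frac{\|\rho_i\|^2}{\omega_i}+\frac\lambda2\|w\|^2. \tag{5.3}
$$

This function has the form (2.1). Each real coordinate of $\rho_i$ is affine in $w$, and its gradient has squared norm at most $4$ for odd $i$ and at most $2/\ell$ for even $i$. We assign to the coordinate $\lceil8\gamma N\rceil$ identical data points in the first case and $\lceil\pi N\rceil$ in the second, where

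$$
\pi=4\gamma/\ell^2=1/(16Tk\ell^3)\ge1/N .
$$

When scaled to reproduce (5.3), all these points have norm at most one. Their number is at most $32\gamma Tk\ell N+6Tk\ell\le N$, and the remaining points are zero. The assignment of indices does not depend on the matrices $U_i$.

Let $\hat w$ be the point at which all residuals vanish, and denote its parts by $\hat a_i$ and $\hat b_i$. The next lemma shows that an accurate output must be correlated with $\hat w$.

**Lemma 5.1** *Suppose that a random point $w$ satisfies $\mathbb E[J(w)-J(w_*)]\le J(0)/50$. Then*

$$
\sum_{i=1}^{2T}\operatorname{Re}\mathbb E[\hat a_i^*a_i]\ge T\qquad\text{and}\qquad\sum_{i=1}^{2T}\mathbb E\|a_i\|^2\le16T. \tag{5.4}
$$

**Proof.** Put $\psi_0=e_1$ and $\psi_i=(\hat a_i,\hat b_i)$. We first show that $\mathbb E\|\psi_i\|^2\le r_i/k$ for $i\ge1$. Let $V$ consist of the first $k$ columns of $U_i$, and let $B$ be $U_i$ with those columns set to zero. Then

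$$
\psi_i=\sum_{t\ge0}B^tV\hat a_{i-1},
$$

and $\hat a_{i-1}$ is a unit vector independent of $U_i$. The law of $U_i$ is invariant under multiplication by a phase, which removes the cross terms from $\mathbb E\|\psi_i\|^2$. It is also invariant under unitary mixing of the first $k$ columns. Since $VV^*=I-BB^*$, we obtain the telescoping sum

$$
\mathbb E\|\psi_i\|^2=\frac1k\,\mathbb E\sum_{t\ge0}\|B^tV\|_F^2=\frac1k\,\mathbb E\sum_{t\ge0}\big(\|B^t\|_F^2-\|B^{t+1}\|_F^2\big)\le\frac{r_i}k .
$$

It follows that $\mathbb E\|\hat w\|^2\le4T\ell$ and $\mathbb E\sum_i\omega_i\|\psi_i\|^2\le3T\ell$.

Now $J(0)=\gamma/(T\ell)$, and by (5.2) the number $\theta=\lambda T\ell/J(0)$ lies in $[1/200,1/100]$. Hence $\mathbb EJ(w_*)\le\mathbb EJ(\hat w)\le2\theta J(0)$, and so $\mathbb EJ(w)\le J(0)/25$. The regularization term then gives

$$
\sum_i\mathbb E\|a_i\|^2\le\frac{2J(0)}{25\lambda\ell}=\frac{2T}{25\theta}\le16T .
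$$

Finally, $\psi_j=U_j(\hat a_{j-1},\hat b_j)$ implies that $\psi_j^*\rho_j=\hat a_j^*a_j-\hat a_{j-1}^*a_{j-1}$ for $j\ge1$. Therefore $\hat a_i^*a_i-1=\sum_{j=0}^i\psi_j^*\rho_j$. By the Cauchy-Schwarz inequality,

$$
\mathbb E|\hat a_i^*a_i-1|\le\big(3T\ell\;\mathbb EJ(w)/\gamma\big)^{1/2}\le(3/25)^{1/2}<1/2 ,
$$

which proves the first inequality in (5.4). $\square$

### 5.2 The Information in One Query

A *forward query* to a stage with matrix $U$ submits a vector $v$ and receives $Uv$. A *backward query* submits $u$ and receives $U^*u$. After any sequence of queries, $U$ is known on a subspace $\mathcal V$, whose codimension we denote by $d$. Let $\bar U$ agree with $U$ on $\mathcal V$ and vanish on $\mathcal V^\perp$.

A Haar isometry maps a fixed unit vector to a uniform unit vector, and given this image, its restriction to the orthogonal complement is again Haar. By induction, conditionally on the history, the stages remain independent and $U-\bar U$ is a Haar isometry from $\mathcal V^\perp$ onto $(U\mathcal V)^\perp$. A query that yields new information replaces $\bar U$ by $\bar U+uv^*$, for unit vectors $v\in\mathcal V^\perp$ and $u\in(U\mathcal V)^\perp$. In a forward query $v$ is chosen and $u$ is uniform. In a backward query these roles are exchanged.

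To see the effect on (5.1), consider the equation

$$
(a',b)=\bar U(a,b)+u',\qquad a\in\mathbb C^k,\quad u'\in(U\mathcal V)^\perp. \tag{5.5}
$$

It has a unique solution, because a nonzero fixed vector of the lower right block of $\bar U$ would give an eigenvector $(0,b)$ of $U$. Let $v'$ be the component of $(a,b)$ in $\mathcal V^\perp$. Taking norms in (5.5) gives $\|a'\|^2+\|v'\|^2=\|a\|^2+\|u'\|^2$. Hence

$$
\begin{pmatrix}a'\\v'\end{pmatrix}=\begin{pmatrix}C&X\\Y&\Gamma\end{pmatrix}\begin{pmatrix}a\\u'\end{pmatrix} \tag{5.6}
$$

defines a unitary map. Its four blocks are contractions, with $XX^*=I-CC^*$ and $Y^*Y=I-C^*C$.

Let $C_i$ be the matrix $C$ of stage $i$, and define

$$
\bar a_i=C_i\cdots C_1e_1,\qquad F_i=\|\bar a_i\|^2 .
$$

Then $1=F_0\ge F_1\ge\dots\ge F_{2T}$, and initially $C_i=0$ and $F_i=0$ for $i\ge1$. These numbers take the place of the index $f$ in section 4. The *gain* of a quantity in a query is its expected increment, given the history and the choice of query.

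**Lemma 5.2** *The vector $\bar a_i$ is the conditional mean of $\hat a_i$ given the history, and all gains of the $F_j$ are nonnegative. Suppose further that stage $i$ has received fewer than $r_i/4$ queries, and that $\|C_j\|_F^2\le\delta k$ for all $j$, where $\delta\le1/2$. Then the next query to stage $i$ has the following properties.*

*(a) The gain of $\|C_i\|_F^2$ is at most $2k/r_i$.*

*(b) If the query is backward, the gain of each $F_j$ is at most $2/r_i$.*

*(c) If it is forward, the gain of $F_i$ is at most $(2k/r_i)(F_{i-1}-F_i)$. The gain of any other $F_j$ is at most $3\delta$ times the gain of $F_i$.*

**Proof.** The equation $(a',b)=(\bar U+uv^*)(a,b)$ is (5.5) with $u'=tu$, where $t=v^*v'=v^*(Ya+t\Gamma u)$. If $|v^*\Gamma u|<1$, the change in $C$ is therefore

$$
\Delta=\frac{Xu\,v^*Y}{1-v^*\Gamma u}. \tag{5.7}
$$

If $|v^*\Gamma u|=1$, then $Xu=0$ by (5.6), and $\Delta=0$.

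The law of the random vector in a query is invariant under a phase. For $|\xi|<1$ and uniform $\phi$, the function $e^{\mathrm i\phi}/(1-e^{\mathrm i\phi}\xi)$ has mean zero and mean squared modulus $1/(1-|\xi|^2)$. Thus $\Delta$ has mean zero, and each $\bar a_j$ is a bounded martingale. If we continue to query until all the matrices are known, $\bar a_j$ becomes $\hat a_j$. This proves the first assertion.

For a uniform unit vector $z\in\mathbb C^d$ with $d\ge3$, and any $g$ with $\|g\|\le1$, we have

$$
\frac1dI\preceq\mathbb E\,\frac{zz^*}{1-|g^*z|^2}\preceq\frac1{d-2}I .
$$

The lower bound is immediate. For the upper bound it suffices to take $g=e_1$. Since $|z^1|^2$ has the Beta$(1,d-1)$ law, the expectation is then diagonal, with entries $1/(d-2)$ and $1/(d-1)$.

Combining these bounds with (5.7), we find for fixed matrices $M$ and $Z$ that

$$
\begin{aligned}
\text{forward:}\quad&\frac{\|MX\|_F^2\|v^*YZ\|^2}{d}\le\mathbb E\|M\Delta Z\|_F^2\le\frac{\|MX\|_F^2\|v^*YZ\|^2}{d-2},\\
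\text{backward:}\quad&\mathbb E\|M\Delta Z\|_F^2\le\frac{\|MXu\|^2\|YZ\|_F^2}{d-2}.
\end{aligned}
$$

Under our assumptions, $d-2\ge r_i/2$ and $d/(d-2)\le3/2$. We also have

$$
\|X\|_F^2=\|Y\|_F^2=k-\|C_i\|_F^2\in[k/2,k],\qquad\|Y\bar a_{i-1}\|^2=F_{i-1}-F_i .
$$

The choice $M=Z=I$ gives (a). The numbers $F_j$ with $j<i$ do not change. For $j\ge i$, the gain of $F_j$ is obtained with $Z=\bar a_{i-1}$ and $M=C_j\cdots C_{i+1}$, where $M=I$ if $j=i$. This gives (b) and the first part of (c). For $j>i$ we have $\|MX\|_F^2\le\|C_{i+1}\|_F^2\le\delta k$. Comparing with the lower bound for $M=I$ completes the proof of (c). $\square$

### 5.3 The Lower Bound

Part (c) of the lemma says that crossing an odd stage takes about $\ell$ forward queries, even if many queries were made beforehand. It also says that the next stage is seldom crossed by accident. We can now follow the counting argument of section 4.

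**Theorem 5.3** *There are absolute constants $c>0$ and $\kappa_0$ with the following property. Let $\kappa_0\le\kappa\le N$, $1\le K\le\frac12\kappa^{1/10}$ and $\epsilon\le1/100$. Then every $\epsilon$-accurate method of the form of Algorithm 2.1 with at most $K$ outer iterations has*

$$
W\ge c\,\kappa^{6/5}/K^6. \tag{5.8}
$$

**Proof.** Add one evaluation of $J$ at the output, and return zero instead if that is better. The modified method satisfies $\mathbb E[J(w)-J(w_*)]\le2\epsilon J(0)$ on every problem. We increase $K$ by one to account for this, so that $K^{10}\le\kappa$. For a small constant $c_0$, set

$$
T=400K,\quad\ell=\Big\lfloor\frac{\kappa^{1/5}}{K^2}\Big\rfloor,\quad n_0=\frac{c_0\kappa}{K^5},\quad W_0=K\ell n_0,\quad\delta=\frac1{2000T}.
$$

Then $W_0\ge c_0\kappa^{6/5}/(2K^6)$. If $\kappa_0$ is large enough, $W_0\ge1$ and $k\ge8$ in (5.2).

Suppose that $W\le W_0$, and run the method on the random problem (5.3). We will answer all of its requests by means of queries. The output is then determined by the history, in which we include the samples and the method's own randomness. Lemma 5.2 gives $\mathbb E[\hat a_i^*a_i]=\mathbb E[\bar a_i^*a_i]$. By (5.4) and the Cauchy-Schwarz inequality, at termination

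$$
\mathbb E\sum_{i=1}^{2T}F_i\ge T/16. \tag{5.9}
$$

We show that this is impossible.

*Answering the requests.* A function and gradient evaluation, or a product, can be computed from one forward and one backward query to each stage. The forward queries give the residuals, or their linear parts. We multiply the real coordinates by known weights, and the backward queries apply the adjoints. We always make the forward queries first, in the order $i=2T,\dots,1$.

There are two exceptions. Call a sample *small* if its size is at most $n_0$. When a small sample is drawn, we use backward queries to read every row of an even-stage matrix that occurs in it. Products on this sample then need no queries to even stages. We treat the odd stages in the same way when a sample has size at most $\sqrt{W_0}$.

*Counting the queries.* Each odd stage receives at most $2K+2\sqrt{W_0}+K\sqrt{W_0}\le5K\sqrt{W_0}$ queries. The number of gradients, together with products on samples that are not small, is at most

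$$
K+W_0/n_0\le2K\ell. \tag{5.10}
$$

A sampled index belongs to a given even stage with probability at most $4k\pi$. Each even stage therefore receives at most $4K\ell+4Kn_0k\pi$ queries in expectation. If $q_i$ is the number of queries to stage $i$, then

$$
L\overset{\rm def}=\sum_i\frac{\mathbb Eq_i}{r_i}\le T\Big[\frac{5K\sqrt{W_0}}{k\ell}+\frac{4K\ell}k+4Kn_0\pi\Big].
$$

By (5.2), $1/k=O(K^3\ell^3/\kappa)$ and $\pi=O(K^2/\kappa)$. Hence, with absolute implied constants,

$$
TL=O\Big(\sqrt{c_0}\,\frac{K^4\ell^{5/2}}{\sqrt\kappa}+\frac{K^6\ell^4}\kappa+c_0\Big)=O\big(\sqrt{c_0}+\kappa^{-1/5}+c_0\big).
$$

We choose $c_0$ and then $\kappa_0$ so that $L\le\delta/1000$.

*Halting.* Halt the process as soon as some stage $i$ has received at least $r_i/4$ queries or has $\|C_i\|_F^2>\delta k$. All parts of Lemma 5.2 apply to the queries made up to that point. By part (a), the halted process ends with $\mathbb E\sum_i\|C_i\|_F^2\le2kL$. Markov's inequality shows that halting occurs with probability at most $4L+2L/\delta$.

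*Bounding the progress.* In the halted process, call a gain of $F_i$ *direct* if it comes from a forward query to stage $i$, and *indirect* otherwise. Gains are nonnegative and $F_i\le1$, so the direct gains of each $F_i$ have expected sum at most one. By (b) and (c), the indirect gains of each $F_j$ have expected sum at most

$$
\beta=2L+6\delta T .
$$

Let $F_{\rm odd}$ and $F_{\rm even}$ be the sums of $F_1,\dots,F_{2T}$ over the odd and the even stages. Since the $F_i$ are nonincreasing in $i$,

$$
0\le F_{\rm odd}-F_{\rm even}\le1. \tag{5.11}
$$

The direct gains of the odd stages arise in two ways.

First, consider a gradient, or a product on a sample that is not small. Because the forward queries are made in decreasing order, $F_{i-1}-F_i$ has not changed since the start of the request when stage $i$ receives its forward query. These differences sum to at most one. By (c), the request contributes at most $2/\ell$. By (5.10), all such requests contribute at most $4K$.

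Second, consider the at most $K$ periods in which step 3 of Algorithm 2.1 runs on a small sample. No forward queries are made to even stages in these periods, so the expected total increase of $F_{\rm even}$ during them is at most $T\beta$. By (5.11), in each period $F_{\rm odd}$ increases by at most one more than $F_{\rm even}$. These periods therefore contribute at most $K+T\beta$.

Adding the indirect gains, we find that the halted process ends with $\mathbb EF_{\rm odd}\le5K+2T\beta$. We now use $F_{\rm even}\le F_{\rm odd}$, and bound $\sum_iF_i$ by $2T$ on the event of halting. For the original process this gives

$$
\mathbb E\sum_{i=1}^{2T}F_i\le10K+4T\beta+2T\Big(4L+\frac{2L}\delta\Big)=T\Big(\frac1{40}+24\delta T+16L+\frac{4L}\delta\Big)<\frac T{20},
$$

which contradicts (5.9). $\square$

Together with the results of sections 3 and 4, this identifies the problems that can be solved in a polylogarithmic number of passes over the data.

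**Corollary 5.4** *Fix $\epsilon\le1/100$, and let $\kappa$ depend on $N$. An $\epsilon$-accurate method of the form of Algorithm 2.1 with work $N(\log N)^{O(1)}$ exists if and only if $\kappa\le N^{5/6}(\log N)^{O(1)}$. Such a span method exists if and only if $\kappa\le N^{3/4}(\log N)^{O(1)}$.*

**Proof.** Sufficiency follows from Theorem 3.3, and from Theorem 3.2 with $s=\kappa$.

For necessity, note that multiplying the objective by $\kappa'/\kappa$ turns a problem with parameter $\kappa'\le\kappa$ into one with parameter $\kappa$. We may therefore replace $\kappa$ by $\min\{\kappa,N\}$. The assumed work gives $K\le(\log N)^{O(1)}$ and $W\le N(\log N)^{O(1)}$. Either $\kappa$ is itself polylogarithmic, or Theorem 5.3 and Corollary 4.2 apply and give the stated bounds. $\square$

Table 5.1 compares these results with the known bound for the variance-reduced method SVRG [15].

| Methods | Resampling | $W$ for polylogarithmic $K$ | Nearly linear work |
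|---|---|---|---|
| Span methods | once per gradient | $\kappa^{4/3}$ (optimal) | if and only if $\kappa\lesssim N^{3/4}$ |
| General methods | once per gradient | $\kappa^{6/5}$ (optimal) | if and only if $\kappa\lesssim N^{5/6}$ |
| SVRG | at every product | $\kappa$ | if $\kappa\lesssim N$ |

Table 5.1: Complexity for problem (2.1) at a fixed accuracy $\epsilon\le1/100$, up to logarithmic factors. The third column assumes $\kappa\le N$.

## 6 Related Work

Subsampled Newton-CG methods were developed in [9, 10, 17]. The analyses of Roosta-Khorasani and Mahoney [20] and of Bollapragada, Byrd and Nocedal [6] lead, in our notation, to $W=\tilde O(\kappa^{5/2})$. A relative bound such as (2.2), combined with the classical CG estimate, gives $\tilde O(\kappa^{3/2})$. Xu et al. [22] study non-uniform sampling, which requires more access to the data than we allow.

The authors of [6] point out that CG must keep its sample, whereas a stochastic inner iteration such as that of [1] can change it. They compare upper bounds for the two approaches, and Berahas, Bollapragada and Nocedal [5] compare them numerically. These comparisons do not rule out a better fixed-sample method. The closest lower bound is that of Arjevani and Shamir [3], who show that a broad class of second-order methods cannot improve on the order $N+\sqrt{N\kappa}$ attained by accelerated variance reduction [2]. That bound does not separate the two families. To our knowledge, Theorems 4.1 and 5.3 are the first that do.

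The cube-root dependence on $\kappa$ for a single matrix of bounded trace is known. It follows from the estimates for outlying eigenvalues of Axelsson and Lindskog [4], and Liu et al. [16] prove that it is optimal, even for randomized methods. The case $s=\kappa$ of Theorem 3.2 can be assembled from these results and Lemma 2.1. For smaller $s$, applying them to each system separately gives only the work bound $\tilde O(N+N^{5/8}\kappa^{1/2})$, and the accumulated preconditioner closes the gap.

The components of our algorithms also have precedents. Morales and Nocedal [18] build preconditioners from CG directions, Golub and Overton [14] analyze two-step iterations with inexact solves, and Ye, Luo and Zhang [23] add momentum to approximate Newton methods. Section 3.3 applies Nyström preconditioning [12] to a second, smaller sample.

Problem (4.1) is a weighted version of Nesterov's chain [19]. Lower bounds for randomized methods that query one matrix are given by Braverman et al. [8] and by Dereziński, Epperly and Meyer [11]. In that setting randomization does not improve the exponent of $\kappa$, whereas in ours it does. Equation (5.1) is a standard model of discrete-time scattering [13], and the bound on $\mathbb E\|\psi_i\|^2$ is a form of the mean return time formula for unitary dynamics [7]. We are not aware of an earlier use of this model in an optimization lower bound.

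## 7 Final Remarks

For ridge regression, holding the Hessian sample fixed between gradients has a polynomial worst-case cost, which adaptive sample sizes, memory and randomization cannot remove. For span methods and $\kappa\le N^3$, the ratio of the optimal work to $N+\sqrt{N\kappa}$ is largest near $\kappa=N$, where it is $N^{1/9}$ up to logarithms. The cost is therefore modest when the method is well designed.

The analysis also suggests how the ratio $R$ of [10] should depend on the amount of data. At the threshold $\kappa=N^{3/4}$, Algorithm 3.1 uses about $N^{3/4}$ sample points and $N^{1/4}$ products, so that $R\approx N^{-1/4}$. This is about $0.05$ for the data sets of [10], where the values $0.1$ and $0.05$ were used. Since constants and logarithms have been ignored, the agreement is only indicative, and we have not tested the algorithms numerically.

Several questions remain open. We do not claim that the power of $K$ in (5.8) is sharp, so the optimal work of general methods for $\kappa>N^{5/6}$ is not determined. Our upper bounds concern quadratic objectives in exact arithmetic, and an extension to logistic losses would have to control the change in the Hessian. Finally, we have charged every gradient at full cost. It would be of interest to know how the exponents change when the gradient sample grows dynamically, as it does in [10].
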